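# ON THE CANCELLATION LAW FOR LIMITS OF MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse of the convergence theorem for sums of maximal monotone operators on a reflexive Banach space. An operator can be cancelled from all boundedly convergent sums if, and only if, it is bounded on bounded sets. Cancellation is then Hölder continuous, with exponent $1/3$ in general and $2/5$ when the other summands are bounded too. Both exponents are optimal in every space of dimension at least two. For an unbounded summand, under Rockafellar's interiority condition, we determine exactly what the convergence of the sums says about the other summand.

2020 *Mathematics Subject Classification.* Primary 47H05; Secondary 49J53.

*Key words and phrases.* Bounded convergence, cancellation law, Hölder estimate, maximal monotone operator, resolvent.

## 1. Introduction

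Addition of maximal monotone operators on a reflexive Banach space is continuous for bounded (Attouch–Wets) convergence, provided the limits satisfy a qualification condition. This was proved by Penot and Zălinescu [10], after work of Attouch–Moudafi–Riahi [1], Pennanen–Rockafellar–Théra [9] and Pennanen–Revalski–Théra [8]. We ask whether the implication can be reversed. If $(N_n)$ converges to $N$ and $(M_n+N_n)$ converges to $M+N$, must $(M_n)$ converge to $M$, and how fast?

Some cases are easy. If the values of $N$ are nonempty and bounded, the equality $M+N=M'+N$ gives $M=M'$ by Rådström's cancellation law [11] (see also [3]). In finite dimensions, compactness turns this into a convergence statement, without a rate. If $N$ is single-valued and uniformly continuous on bounded sets, one can subtract it. In general, however, an arbitrarily small displacement of $x$ may change $N(x)$ by a fixed amount, and none of these arguments applies. We know of no earlier result in that situation, which may occur even for the duality mapping.

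We show that no continuity is needed: cancellation holds for all sequences exactly when $N$ is bounded on bounded sets (Theorem 5.3). For arbitrary $N$ with $\operatorname{dom}M\cap\operatorname{int}\operatorname{dom}N\neq\emptyset$, the sums converge if, and only if, $(M_n)$ approximates uniformly each bounded part of $M$ near which $N$ is uniformly bounded (Theorem 5.1).

These results rest on a local estimate with absolute constants. Suppose that the cancelled operators are bounded on a ball, and that they and the sums are known up to an error $\varepsilon$. Then the remaining summand is determined over a smaller ball up to an error of order

- $\varepsilon^{1/3}$ in general;
- $\varepsilon^{2/5}$ if that summand is bounded as well;
- $\varepsilon^{1/2}$ if all the operators are subdifferentials on a Hilbert space.

The first two orders are optimal as soon as the dimension is at least two, and the third is optimal already on the line. The main tool is a growth bound for truncated Fitzpatrick functions, which we deduce from the distance estimate in [10, Lemma 2.3].

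We assume reflexivity throughout. Without it, even the maximality of a sum can fail under the interiority condition ([5], [14]).

## 2. Truncations of maximal monotone operators

Let $X\neq\{0\}$ be a real reflexive Banach space with duality mapping $J$. The closed unit ball of any space is denoted by $U$. We give $X\times X^*$ the norm $\max\{\|x\|,\|x^*\|\}$ and set $c(x,x^*):=\langle x,x^*\rangle$. Operators are identified with their graphs, and $\mathfrak M(X)$ is the set of maximal monotone ones. For subsets $A,B$ of $X\times X^*$ put
$$e(A,B):=\sup_{a\in A}d(a,B),\qquad e_r(A,B):=e(A\cap rU,B),$$
with $e(\emptyset,B):=0$, and $d_r(A,B):=\max\{e_r(A,B),e_r(B,A)\}$. Bounded convergence $(A_n)\xrightarrow{b}A$ means that $d_r(A_n,A)\to0$ for every $r>0$.

We say that $N$ is *bounded by $L$ on* a set $B\subset X$ if $B\subset\operatorname{dom}N$ and $N(B)\subset LU$. It is *bounded on bounded sets* if such an $L$ exists for each bounded $B$.

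We use the following results of Rockafellar ([12], [13]) for $M,N\in\mathfrak M(X)$ without further mention.

- If $\operatorname{dom}M$ meets $\operatorname{int}\operatorname{dom}N$, then $M+N\in\mathfrak M(X)$.
- If $\operatorname{dom}M$ is bounded, then $M$ is onto.
- The interior of $\operatorname{conv}\operatorname{dom}N$ is contained in $\operatorname{dom}N$, and $N$ is locally bounded there.

The sum theorem [10, Cor. 5.4] states that if $(M_n)\xrightarrow{b}M$ and $(N_n)\xrightarrow{b}N$ in $\mathfrak M(X)$, and $X=\mathbb R_+(\operatorname{dom}M-\operatorname{dom}N)$, then $(M_n+N_n)\xrightarrow{b}M+N$.

For $\alpha,\beta>0$ we also use the norm $|(x,x^*)|_{\alpha,\beta}:=\max\{\|x\|/\alpha,\|x^*\|/\beta\}$.

**Lemma 2.1** ([10, Lemma 2.3])**.** *Let $M\in\mathfrak M(X)$, $a\in X\times X^*$ and $\alpha,\beta>0$. There exist $b=a+(u,u^*)\in M$ and $t\ge0$ such that*
$$\|u\|=\alpha t,\quad\|u^*\|=\beta t,\quad c(b-a)=-\alpha\beta t^2,\quad t\le3\inf_{a'\in M}|a'-a|_{\alpha,\beta}.$$

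This is the cited result applied to $\{(x/\alpha,x^*/\beta)\mid(x,x^*)\in M\}$, with $\sqrt2+1$ replaced by $3$. We draw two consequences.

**Lemma 2.2.** *Let $M,M_n\in\mathfrak M(X)$ all meet a fixed ball. Assume that for every $R>0$ one has $c(a-b)\ge-o(1)$ as $n\to\infty$, uniformly for $a\in M\cap RU$ and $b\in M_n\cap RU$. Then $(M_n)\xrightarrow{b}M$. In particular, this conclusion holds if $e_r(M,M_n)\to0$ for every $r$.*

*Proof.* For $a\in M\cap rU$, Lemma 2.1 with $\alpha=\beta=1$ gives $b\in M_n$, bounded independently of $a$ and $n$, such that $\|a-b\|^2=-c(a-b)\le o(1)$. The roles of $M$ and $M_n$ can be exchanged. The last assertion follows from the monotonicity of $M_n$, since $c$ is Lipschitz on bounded sets. □

The second consequence concerns the Fitzpatrick function [6], which satisfies $f_M(z)-c(z)=\sup_{a\in M}(-c(a-z))$. The truncations of this supremum grow at most linearly with the radius.

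**Lemma 2.3.** *Let $M\in\mathfrak M(X)$, $z\in X\times X^*$ and $|\cdot|:=|\cdot|_{\alpha,\beta}$. Assume that $|a_0-z|\le1$ for some $a_0\in M$, and set*
$$\Phi(s):=\sup\{-c(a-z)\mid a\in M,\ |a-z|\le s\}.$$
*Then $\Phi(s)\le s\,\Phi(7)$ for every $s>1$.*

*Proof.* We may take $z=0$. Let $a\in M$ with $|a|\le s$, and let $\theta:=1/s$. Since $|\theta a-a_0|\le2$, Lemma 2.1 gives $b\in M$ with $|b-\theta a|\le6$ and $c(b-\theta a)\le0$. Thus $|b|\le7$, and
$$(1-\theta)\big(c(b)-\theta c(a)\big)=c(b-\theta a)-\theta\,c(b-a)\le0.$$
Hence $-c(a)\le-s\,c(b)\le s\,\Phi(7)$. □

The next lemma lets us move along a graph while controlling the dual variable.

**Lemma 2.4.** *Let $M\in\mathfrak M(X)$, $m_0\in X^*$ and $R>d(m_0,M(X))$. For every $z\in X$ there exists $(y,m)\in M$ such that $\|m-m_0\|\le R$ and $\langle z-y,m-m_0\rangle=R\|z-y\|$.*

*Proof.* The sum of $M^{-1}$ and the normal cone operator of $m_0+RU$ is maximal monotone with bounded domain. So its range contains $z$. □

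Our last lemma is a variant of the uniform local boundedness studied in [8].

**Lemma 2.5.** *Let $N,N'\in\mathfrak M(X)$ and $L,\eta>0$. Assume that $N$ is bounded by $L$ on $x+2\eta U$, and that each point of $N$ over this ball is at distance less than $\min\{\eta/2,L\}$ from $N'$. Then $N'$ is bounded by $6L$ on $x+\eta U$.*

*Proof.* Let $z\in x+\eta U$, and let $(y,v)\in N'$ satisfy $\langle z-y,v\rangle\ge2L\|z-y\|$. Pick $h\in\eta U$ with $\langle h,v\rangle=\eta\|v\|$. There is $(u,u^*)\in N'$ with $\|u-z-h\|\le\eta/2$ and $\|u^*\|\le2L$. Then
$$\tfrac12\eta\|v\|+2L\|z-y\|\le\langle u-y,v\rangle\le\langle u-y,u^*\rangle\le3L\eta+2L\|z-y\|,$$
so $\|v\|\le6L$. In particular $N'(z)\subset6LU$. The same bound holds for the point $(y,v)$ given by Lemma 2.4 with $m_0=0$ and $R=7L$. This forces $y=z$, so $z\in\operatorname{dom}N'$. □

## 3. Cancellation estimates

In this section $C$ denotes various absolute constants. We first work near one point, with $M,M',N,N'\in\mathfrak M(X)$, $\rho\ge2000$ and $0<\varepsilon\le1/144$ such that
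$$
\begin{gathered}
(0,0)\in M,\qquad N\text{ and }N'\text{ are bounded by }1\text{ on }U,\\
e_\rho(M+N,M'+N')<\varepsilon,\qquad e_\rho(N',N)<\varepsilon.
\end{gathered}\tag{H}
$$

Let $(y,m)\in M$ with $\|y\|\le1/2$ and $\|m\|\le\rho-1$, and let $v\in N(y)$. Approximate $(y,m+v)$ by a point of $M'+N'$, and then approximate its $N'$ component by a point of $N$. This gives $(y',m')\in M'$ and $(y'',v')\in N$ such that
$$\|y'-y\|\le\varepsilon,\qquad\|y''-y\|\le2\varepsilon,\qquad\|(m-m')-(v'-v)\|\le2\varepsilon.\tag{3.1}$$
In particular $\|v'\|\le1$ and $\|m-m'\|\le3$.

Apply this to $(y,m)=(0,0)$, and then use Lemma 2.1 for $M'$ with $\alpha=1/144$, $\beta=1$. We obtain $(w,w^*)\in M'$ with
$$t:=\|w^*\|\le9,\qquad\ell:=\|w\|=t/144\le1/16,\qquad\langle w,w^*\rangle=-t\ell.\tag{3.2}$$
Since $d((0,0),M')\le t$, it suffices in the next three proofs to estimate $t$, and we may assume $t>0$.

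**Theorem 3.1.** *Under* (H) *one has $d((0,0),M')\le1100\,\varepsilon^{1/3}$.*

*Proof.* We construct an almost straight chain in $\operatorname{dom}M$ directed towards $w$. At each of its points $N$ will have to jump in the direction of the chain, and the boundedness of $N$ limits the sum of these jumps.

*The starting point.* Set $\Lambda:=128$ and $D(y,m):=\langle w-y,m-w^*\rangle$. Apply Lemma 2.3 with $z=(w,w^*)$, $a_0=(0,0)$, $\alpha=\ell$ and $\beta=\Lambda$. We have $t\ell=D(0,0)\le\Phi(7)<\infty$. Choose $(y_0,m_0)\in M$ with
$$\|y_0-w\|\le7\ell,\qquad\|m_0-w^*\|\le7\Lambda,\qquad\Delta:=D(y_0,m_0)\ge\tfrac12\Phi(7).$$
Then
$$\Delta\ge\tfrac12t\ell,\qquad\Phi(14)\le28\Delta.\tag{3.3}$$

*The chain.* Put $h:=w-y_0$. Fix an integer $k\ge1$ and let $\sigma:=1/(4k)$. For $0\le i<k$, apply Lemma 2.4 with center $m_i$, radius $28\Lambda\sigma$ and $z=y_i+\sigma h$. We get $(y_{i+1},m_{i+1})\in M$ such that, with $p_i:=y_i+\sigma h-y_{i+1}$,
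$$\|m_{i+1}-m_i\|\le28\Lambda\sigma,\qquad\langle p_i,m_{i+1}-m_i\rangle=28\Lambda\sigma\|p_i\|.$$
Let $V_i:=\langle h,m_i-w^*\rangle$, so that $V_0=\Delta$. By the monotonicity of $M$,
$$28\Lambda\|p_i\|\le V_{i+1}-V_i\le28\Lambda\sigma\|h\|.\tag{3.4}$$
With $P_i:=\sum_{j<i}p_j$ we have $w-y_i=(1-i\sigma)h+P_i$. Consequently, for $0\le i\le k$,
$$\|w-y_i\|\le\|h\|\le7\ell,\qquad\|m_i-w^*\|\le14\Lambda,\qquad\|P_i\|\le\frac{V_i-\Delta}{28\Lambda}.$$
Together with (3.3), these bounds give
$$28\Delta\ge D(y_i,m_i)\ge\tfrac34V_i-\tfrac12(V_i-\Delta)=\tfrac14V_i+\tfrac12\Delta\ge\tfrac34\Delta.\tag{3.5}$$
Thus $V_k\le112\Delta$, and (3.4) yields
$$\sum_{i<k}\|p_i\|\le\Delta/32.\tag{3.6}$$

*The jumps.* Choose $v_i\in N(y_i)$ for $0\le i\le k$. Since $\|y_i\|\le8\ell\le1/2$ and $\|m_i\|\le1801$, there are $(y_i',m_i')\in M'$ and $(y_i'',v_i')\in N$ as in (3.1). The monotonicity of $M'$ gives
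$$\langle w-y_i,m_i'-w^*\rangle\le\varepsilon\|m_i'-w^*\|\le1795\varepsilon.$$
By (3.1) and (3.5), it follows that $\langle w-y_i,v_i'-v_i\rangle\ge\frac34\Delta-1796\varepsilon$. By (3.6), the contribution of $P_i$ to the left side is at most $\Delta/16$. Dividing by $1-i\sigma\in[\frac34,1]$, we get
$$\langle h,v_i'-v_i\rangle\ge\tfrac12\Delta-2400\varepsilon.\tag{3.7}$$
On the other hand, $\langle y_{i+1}-y_i'',v_{i+1}-v_i'\rangle\ge0$ for $i<k$, whence
$$\langle h,v_{i+1}-v_i'\rangle\ge-8k\|p_i\|-16k\varepsilon.\tag{3.8}$$
Adding (3.7) and (3.8) over $0\le i<k$ and using (3.6), we obtain
$$14\ell\ge\langle h,v_k-v_0\rangle\ge k\big(\tfrac14\Delta-2416k\varepsilon\big).$$
Therefore $t\ell/8\le14\ell/k+2416k\varepsilon$ for every $k\ge1$. The choice $k:=\lceil224/t\rceil\le233/t$ gives
$$t^3\le144\cdot16\cdot2416\cdot233\,\varepsilon\le1100^3\varepsilon.\qquad\square$$

When $M$ is bounded too, (3.1) can be iterated, as in Rådström's argument [11]. This improves the exponent.

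**Theorem 3.2.** *Assume* (H)*, and assume that $M$ is bounded by $\mu$ on $U$, where $1\le\mu\le\rho-1$. Then*
$$d((0,0),M')\le C\min\{\varepsilon^{1/3},\ \mu^{1/5}\varepsilon^{2/5}\}.$$

*Proof.* By Theorem 3.1 we may assume $\mu^3\varepsilon\le1$, and we have to prove that $t^5\le C\mu\varepsilon^2$. Let $q:=\lfloor t\ell/(226\mu\varepsilon)\rfloor$. If $q=0$, then $t\le C(\mu\varepsilon)^{1/2}\le C\mu^{1/5}\varepsilon^{2/5}$. So let $q\ge1$.

Fix an integer $k\ge1$. For $0\le i\le k$ put $s_i:=\frac14+\frac i{2k}$ and choose $u_i^*\in N(s_iw)$. Since $\langle w,u_k^*-u_0^*\rangle\le2\ell$, there is $i<k$ with
$$\langle w,u_{i+1}^*-u_i^*\rangle\le2\ell/k.\tag{3.9}$$
Start from $(y_0,v_0):=(s_iw,u_i^*)$. Given $(y_j,v_j)\in N$ with $j<q$, choose $m_j\in M(y_j)$. Let $(y_j',m_j')\in M'$ and $(y_{j+1},v_{j+1})\in N$ be the points furnished by (3.1). The construction can be continued because all the $y_j$ and $y_j'$ stay within $2q\varepsilon\le t\ell/113$ of $s_iw$, hence in $\frac12U$.

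Compare $(y_j,m_j)$ with $(0,0)$ in $M$, and $(y_j',m_j')$ with $(w,w^*)$ in $M'$. Since $\frac14\le s_i\le\frac34$ and $\|m_j'-w^*\|\le13\mu$, monotonicity gives
$$\langle w,m_j\rangle\ge-8q\mu\varepsilon,\qquad\langle w,m_j'\rangle\le-t\ell+104q\mu\varepsilon.$$
Hence $\langle w,v_{j+1}-v_j\rangle\ge t\ell-113q\mu\varepsilon\ge t\ell/2$ by (3.1), and so $\langle w,v_q-u_i^*\rangle\ge qt\ell/2$.

Comparing $(y_q,v_q)$ with $(s_{i+1}w,u_{i+1}^*)$ in $N$, we also have $\langle w,v_q-u_{i+1}^*\rangle\le8kq\varepsilon$. Using (3.9) and $q\ge t\ell/(452\mu\varepsilon)$, we find
$$\frac{t\ell}2\le\frac{2\ell}{kq}+8k\varepsilon\le\frac{904\mu\varepsilon}{kt}+8k\varepsilon.$$
The choice $k:=\lceil(9\mu/t)^{1/2}\rceil$ gives $t^2\le C\varepsilon(\mu/t)^{1/2}$, as required. □

For subdifferentials on a Hilbert space one can cancel the potentials instead. The passage from operators to potentials through Moreau envelopes is classical; see [2].

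**Proposition 3.3.** *Assume* (H)*. If $X$ is a Hilbert space and $M,M',N,N'$ are subdifferentials of proper lower semicontinuous convex functions, then $d((0,0),M')\le C\varepsilon^{1/2}$.*

*Proof.* Call these functions $f,f',g,g'$, in this order. The functions $g$ and $g'$ are $1$-Lipschitz on $U$, while $0\in\operatorname{dom}f$ and $w\in\operatorname{dom}f'$. Thus $M+N=\partial(f+g)$ and $M'+N'=\partial(f'+g')$.

Let $(\varphi,\psi)$ be either $(g',g)$ or $(f+g,f'+g')$. Let $P,Q$ be the proximal mappings of $\lambda\varphi,\lambda\psi$, where $\lambda:=1/100$. The mapping $P$ is nonexpansive and vanishes at a point of $\lambda U$. So for $\|z\|\le1/4$ we have $\|Pz\|\le1/2$ and $(Pz,(z-Pz)/\lambda)\in\partial\varphi\cap\rho U$. This point is within $\varepsilon$ of $\partial\psi$, and $Q$ is nonexpansive, so $\|Pz-Qz\|\le3\varepsilon$.

The envelope $\varphi(Pz)+\|z-Pz\|^2/(2\lambda)$ has gradient $(z-Pz)/\lambda$, and likewise for $\psi$. It follows that $\varphi(Pz)-\psi(Qz)$ has oscillation at most $C\varepsilon$ on $\frac14U$.

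For the first pair, take $z\in\lambda N'(0)$ and $z\in w+\lambda N'(w)$. This gives
$$|(g-g')(w)-(g-g')(0)|\le C\varepsilon.$$
For the second pair, take $z_0\in\lambda N(0)$ and $z_1\in w+\lambda(w^*+N'(w))$, so that $Pz_0=0$ and $Qz_1=w$. Removing the terms in $g$ and $g'$ by the preceding estimate, we get
$$[f(Pz_1)-f(0)]+[f'(Qz_0)-f'(w)]\le C\varepsilon.$$
The first bracket is nonnegative. The second is at least $\langle Qz_0-w,w^*\rangle\ge t\ell-27\varepsilon$. Hence $t^2\le C\varepsilon$. □

We now remove the normalization. Note that the radius $\rho$ below does not depend on the accuracy.

**Corollary 3.4.** *Let $M,M',N,N'\in\mathfrak M(X)$, $r>0$, $L\ge1$ and $\rho:=r+2000L$. Assume that $N$ and $N'$ are bounded by $L$ on $(r+1)U$, and that*
$$\varepsilon:=\max\{d_\rho(M+N,M'+N'),\ d_\rho(N,N')\}<1/144.$$

(a) *One has $d_r(M,M')\le1100L\,\varepsilon^{1/3}$.*

(b) *If $M$ and $M'$ are also bounded by $L$ on $(r+1)U$, then $d_r(M,M')\le CL\,\varepsilon^{2/5}$.*

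(c) *If $X$ is a Hilbert space and the four operators are subdifferentials (in particular, if $X=\mathbb R$), then $d_r(M,M')\le CL\,\varepsilon^{1/2}$.*

*Proof.* Given $(x,x^*)\in M\cap rU$, replace $M,M'$ by $L^{-1}(M(x+\cdot)-x^*)$, $L^{-1}(M'(x+\cdot)-x^*)$, and replace $N,N'$ by $L^{-1}N(x+\cdot)$, $L^{-1}N'(x+\cdot)$. The new operators satisfy (H) with radius $2000$ and any tolerance in $(\varepsilon,1/144]$. The three preceding results, with $\mu=2$ for (b), give the stated bounds for $e_r(M,M')$. The hypotheses are symmetric, so the same bounds hold for $e_r(M',M)$. □

## 4. Optimality of the exponents

The bound in Theorem 3.2 is attained, up to a constant factor, over the whole range of its two parameters. This is so even with $N'=N$. The operators in our examples depend on $\varepsilon$, but the bounds imposed on them do not.

**Proposition 4.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $\dim X\ge2$, $0<\varepsilon\le1$ and $\mu\ge1$. Then there are continuous monotone mappings $M,M':X\to\mu U$ and $N:X\to U$ such that $M(0)=0$, the graph of $M'+N$ is a translate of that of $M+N$ by a vector of norm $\varepsilon$, and*
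$$d((0,0),M')\ge\kappa\min\{\varepsilon^{1/3},\ \mu^{1/5}\varepsilon^{2/5}\}.$$

*Proof.* Decreasing $\mu$ if necessary, we assume $\mu\le\varepsilon^{-1/3}$. Set
$$t:=\mu^{1/5}\varepsilon^{2/5},\qquad\beta:=t^2/\mu,\qquad\gamma:=(t/\mu)^{1/2},\qquad\delta:=(\mu t)^{1/2}.$$
Then $t,\gamma,\delta\le1$, $\gamma\delta=t$, $\beta\delta=\varepsilon$ and $\gamma^2=\beta/t$.

Let $\phi$ be the projection of $\mathbb R$ onto $[-3,3]$. Fix a smooth function $\chi$ supported in $[-2,2]^2$, with first and second partial derivatives bounded by $1/2$, such that $\chi(0,\zeta)=\kappa_0\zeta$ for $0\le\zeta\le1$ and some $\kappa_0>0$. The function
$$\psi(\xi,\zeta):=\delta^{-1}\big(\chi(\xi,\zeta+\delta)-\chi(\xi,\zeta)\big)$$
is supported in $[-3,3]^2$, its first partial derivatives are bounded by $1/2$, and $\psi(0,0)=\kappa_0$. For $x\in\mathbb R^2$ write $\xi:=x_1/t$ and $\zeta:=x_2/\beta$, and define
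$$
\begin{aligned}
N(x)&:=\big(\phi(\xi)+\gamma\chi(\xi,\zeta),\ \phi(\zeta)\big),\\
M(x)&:=\big(t\phi(\xi)+t\psi(\xi,\zeta),\ \mu\phi(\zeta)+\phi(\zeta+\delta)\big),\\
M'(x)&:=\big(t\phi(\xi),\ (\mu+1)\phi(\zeta-\delta)\big).
\end{aligned}
$$
Then $(M'+N)(x_1,x_2+\varepsilon)=(M+N)(x_1,x_2)$.

These mappings are Lipschitz, with Jacobians of the form $\left(\begin{smallmatrix}a&b\\0&d\end{smallmatrix}\right)$. They are monotone provided $a,d\ge0$ and $b^2\le4ad$ almost everywhere. This is clear for $M'$, and also for $M$ and $N$ when $(\xi,\zeta)\notin[-3,3]^2$. Inside that square it follows from
$$
\begin{aligned}
&a\ge\frac1{2t},\quad d=\frac1\beta,\quad b^2\le\frac1{4t\beta}&&\text{for }N,\\
&a\ge\frac12,\quad d\ge\frac{t^2}{\beta^2},\quad b^2\le\frac{t^2}{4\beta^2}&&\text{for }M.
\end{aligned}
$$
The first component of $M(0)$ is $\kappa_0t$, whereas that of $M'(x)$ is at most $|x_1|$. Hence
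$$\max\{|x_1|,\ |M_1'(x)-M_1(0)|\}\ge\kappa_0t/2\qquad\forall x\in\mathbb R^2.\tag{4.1}$$

By Auerbach's lemma and the Hahn–Banach theorem, there are biorthogonal unit vectors $u_1,u_2\in X$ and $u_1^*,u_2^*\in X^*$. Put $\pi x:=(\langle x,u_1^*\rangle,\langle x,u_2^*\rangle)$ and replace each of the three mappings $T$ by $\frac1{20}\pi^*T\pi$. Finally, subtract the constant $M(0)$ from both $M$ and $M'$. The resulting mappings have the stated bounds, and the graphs of the two sums differ by the translation $(\varepsilon u_2,0)$. By (4.1) the conclusion holds with $\kappa:=\kappa_0/40$. □

Taking $\mu=\varepsilon^{-1/3}$ and $\mu=1$ shows that the exponents in Corollary 3.4(a) and (b) cannot be increased when $\dim X\ge2$.

For (c), let $X=\mathbb R$ and $0<t\le1$. Put $\omega(s):=\max\{0,\min\{s+t,t\}\}$ and
$$N(x):=\max\{-1,\min\{x/t,1\}\},\quad M(x):=\omega(x/t+1),\quad M'(x):=\omega(x/t-t-1).$$
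Then $(M'+N)(x+t^2)=(M+N)(x)$. However $M(0)=t$, and $M'$ vanishes on $(-\infty,t]$, so $d_1(M,M')\ge t$. Composition with a linear form, as above, carries this example to any Hilbert space.

## 5. Convergence results and applications

A sum $M+N$ says nothing about $M$ outside $\operatorname{dom}N$. The next theorem identifies the information that it does retain. For $M,N\in\mathfrak M(X)$ and an integer $k\ge1$, let
$$M_{[k]}:=\{(x,x^*)\in M\cap kU\mid N\text{ is bounded by }k\text{ on }x+k^{-1}U\}.$$
These sets increase with $k$, and their union is the part of $M$ lying over $\operatorname{int}\operatorname{dom}N$.

**Theorem 5.1.** *Let $M,M_n,N,N_n\in\mathfrak M(X)$. Assume that $(N_n)\xrightarrow{b}N$ and $\operatorname{dom}M\cap\operatorname{int}\operatorname{dom}N\ne\emptyset$. Then the following assertions are equivalent:*

(a) $(M_n+N_n)\xrightarrow{b}M+N$;

(b) *$e(M_{[k]},M_n)\to0$ for every $k\ge1$.*

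*Proof.* (a) ⇒ (b). Fix $k$ and put $\eta:=1/(2k)$. By Lemma 2.5, for large $n$ the operator $N_n$ is bounded by $6k$ on $x+\eta U$ for all $(x,x^*)\in M_{[k]}$. Given such a point, replace $M$ by $(6k)^{-1}(M(x+\eta\,\cdot)-x^*)$ and $N$ by $(6k)^{-1}N(x+\eta\,\cdot)$, and transform $M_n,N_n$ in the same way. Then (H) holds with tolerances $\varepsilon_n\to0$ independent of $(x,x^*)$. Theorem 3.1 gives (b).

(b) ⇒ (a). Both assertions are unaffected by translations. So we may assume that $(0,0)\in M$ and that $N$ is bounded by $L$ on $2\eta U$, for some $L,\eta>0$. By (b) there are $(u_n,u_n^*)\in M_n$ tending to $(0,0)$. By Lemma 2.5, $N_n$ is bounded by $6L$ on $\eta U$ for large $n$. Hence, for large $n$, the sums $M_n+N_n$ are maximal monotone and meet a fixed ball. We verify the condition of Lemma 2.2.

Fix $R$. Let $(x,m)\in M$, $(x,v)\in N$, $(w,m')\in M_n$ and $(w,v')\in N_n$ be such that $(x,m+v)$ and $(w,m'+v')$ lie in $RU$. All the estimates below are uniform in these points. The constants $C$ may now depend on $R$, $L$ and $\eta$.

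For $h\in\frac12\eta U$, compare $(w,m')$ with $(u_n,u_n^*)$, and $(w,v')$ with a point of $N_n$ over $u_n+h$. Adding the two inequalities gives $\langle h,v'\rangle\le C$. Thus $v'$ and $m'$ are bounded, and likewise $v$ and $m$ (compare [10, Thm. 4.1]). Consequently $(w,v')$ is within $o(1)$ of some $(w_1,v_1)\in N$, and
$$\langle x-w,v-v'\rangle\ge-o(1).\tag{5.1}$$

To treat $m-m'$, we use the familiar device of a thickened segment (see [7]). Fix $\theta\in(0,\frac12]$ and set
$$\bar x:=\frac{x+w}2,\quad\bar m:=\frac{m+m'}2,\quad\tau:=\frac{\theta\eta}3,\quad K:=[0,(1-\theta)\bar x]+\tau U.$$
For large $n$, every $z\in K+\tau U$ can be written as $\frac s2x+\frac s2w_1+(1-s)u$ with $0\le s\le1-\theta$ and $\|u\|\le\eta$. Hence $z\in\operatorname{dom}N$. For $z^*\in N(z)$ and $h\in\eta U$, compare $(z,z^*)$ with $(x,v)$, with $(w_1,v_1)$ and with a point of $N$ over $u+h$. Averaging with weights $\frac s2,\frac s2,1-s$ gives $(1-s)\langle h,z^*\rangle\le C$. So $N$ is bounded by $C/\theta$ on $K+\tau U$.

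The sum of $M$ and the normal cone operator of $K$ is onto. Thus there is $(y,y^*)\in M$ with $y\in K$ and
$$\langle z-y,\bar m-y^*\rangle\le0\qquad\forall z\in K.$$
Since $\langle y,y^*\rangle\ge0$, we have $\langle y,\bar m-y^*\rangle\le C$. Taking first $z\in\tau U$ and then $z=(1-\theta)\bar x$, we obtain
$$\|\bar m-y^*\|\le C/\theta,\qquad\langle\bar x-y,\bar m-y^*\rangle\le C\theta.$$
In particular $(y,y^*)\in M_{[k]}$ for some $k$ independent of $n$ and of the chosen points. By (b), $\langle w-y,m'-y^*\rangle\ge-o(1)$. Therefore
$$
\begin{aligned}
\langle x-w,m-m'\rangle&=2\langle x-y,m-y^*\rangle+2\langle w-y,m'-y^*\rangle-4\langle\bar x-y,\bar m-y^*\rangle\\
&\ge-o(1)-C\theta.
\end{aligned}
$$
Since $\theta$ is arbitrary, this estimate, (5.1) and Lemma 2.2 give (a). □

Theorem 5.1 and the last assertion of Lemma 2.2 yield the cancellation law.

**Corollary 5.2.** *Let $M,M_n,N,N_n\in\mathfrak M(X)$ with $(N_n)\xrightarrow{b}N$. Assume that each bounded subset of $M$ is contained in some $M_{[k]}$. Then*
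$$(M_n+N_n)\xrightarrow{b}M+N\iff(M_n)\xrightarrow{b}M.$$
*The assumption holds if $N$ is bounded on bounded sets. It also holds if $\dim X<\infty$ and $\operatorname{dom}M\subset\operatorname{int}\operatorname{dom}N$.*

When $N$ is bounded on bounded sets, the limit of the sums need not be known in advance to have $N$ as a summand. No other operator has this property.

**Theorem 5.3.** *For $N\in\mathfrak M(X)$ the following assertions are equivalent:*

(a) *$N$ is bounded on bounded sets;*

(b) *if $M_n,N_n\in\mathfrak M(X)$, $(N_n)\xrightarrow{b}N$ and $(M_n+N_n)\xrightarrow{b}S$ for a nonempty closed set $S$, then $(M_n)$ boundedly converges to some $M\in\mathfrak M(X)$, and $S=M+N$;*

(c) *if $M_n\in\mathfrak M(X)$ and $(M_n+N)\xrightarrow{b}N$, then $(M_n)$ boundedly converges to the zero operator.*

*Proof.* (a) ⇒ (b). By Lemma 2.5, on each ball the operators $N_n$ have a common bound for large $n$. So the $M_n$ meet a fixed ball, and Corollary 3.4 gives $d_r(M_n,M_j)\to0$ as $n,j\to\infty$, for every $r$. The nonempty closed subsets of a Banach space form a complete space for the Attouch–Wets metric [4, §3.1]. Hence $(M_n)$ boundedly converges to a nonempty closed set $M$, which is monotone.

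Let $a$ be monotonically related to $M$. The points $b_n\in M_n$ given by Lemma 2.1 with $\alpha=\beta=1$ are bounded. So $d(b_n,M)\to0$ and $\|a-b_n\|^2=-c(a-b_n)\le o(1)$. Thus $a\in M$, and $M$ is maximal. The sum theorem of [10] gives $S=M+N$.

(b) ⇒ (c). Apply (b) to the sequence $M_1,0,M_2,0,\dots$ with $N_n=N$.

(c) ⇒ (a). Suppose that (a) fails. Then there is a bounded sequence $(x_n)$ such that $N(x_n)$ is either empty or not contained in $nU$. We claim that, for large $n$, there are $(y_n,v_n)\in N$ with $\|v_n\|\ge n$ and $(y_n)$ bounded.

If $N(x_n)\neq\emptyset$, take $y_n:=x_n$. Otherwise apply Lemma 2.4 with $m_0=0$, $R=n$ and $z=x_n$. It gives $(y_n,v_n)\in N$ with $y_n\ne x_n$, hence $\|v_n\|=n$. Comparison with a fixed $(y_0,v_0)\in N$ gives
$$(n-\|v_0\|)\|x_n-y_n\|\le(n+\|v_0\|)\|x_n-y_0\|,$$
which proves the claim.

Let $M_n$ be the subdifferential of
$$x\mapsto\max\big\{0,\ \langle x-y_n,v_n\rangle/\|v_n\|-n^{-1/2}\big\}.$$
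Its values lie in $U$. For $(x,v)\in N\cap(R+1)U$ we have $\langle x-y_n,v_n\rangle\le\langle x-y_n,v\rangle$, and the right side is uniformly bounded. So $M_n(x)=\{0\}$ for all such points once $n$ is large. Thus $M_n+N$ and $N$ eventually have the same intersection with $RU$, for every $R$. But $M_n$ takes a value of norm $1$ at a point of $y_n+U$. Hence (c) fails. □

The operators $J$ and $J^{-1}$ are bounded on bounded sets, and inversion preserves bounded convergence. Corollary 5.2, applied in $X$ and in $X^*$, therefore gives the following criterion.

**Corollary 5.4.** *Let $M,M_n\in\mathfrak M(X)$ and $\lambda>0$. The following assertions are equivalent:*

(a) $(M_n)\xrightarrow{b}M$;

(b) $\big((J+\lambda M_n)^{-1}\big)\xrightarrow{b}(J+\lambda M)^{-1}$;

(c) $\big((M_n^{-1}+\lambda J^{-1})^{-1}\big)\xrightarrow{b}(M^{-1}+\lambda J^{-1})^{-1}$.

In a Hilbert space, testing convergence on resolvents or Yosida approximations is standard (see [1]), and amounts to a linear change of variables. Corollary 5.4 requires nothing of the norm beyond reflexivity, so $J$ may be multivalued.

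Note finally that bounded convergence cannot be replaced by Painlevé–Kuratowski convergence of graphs in Corollary 5.2. Let $(u_n)$ be an orthonormal sequence in a Hilbert space, let $N_n:=\partial|\langle\cdot,u_n\rangle|$, and let $M_n$ be the constant mapping with value $u_n$. Both $N_n$ and $M_n+N_n$ contain $(x-\langle x,u_n\rangle u_n,0)$ for every $x$, so both converge in graph to the zero operator. The sequence $(M_n)$ does not, although all these operators are uniformly bounded.

## References

[1] H. Attouch, A. Moudafi and H. Riahi, *Quantitative stability analysis for maximal monotone operators and semi-groups of contractions*, Nonlinear Anal. 21 (1993), 697–723.

[2] H. Attouch and R. J.-B. Wets, *Isometries for the Legendre–Fenchel transform*, Trans. Amer. Math. Soc. 296 (1986), 33–60.

[3] H. H. Bauschke, S. M. Moffat and X. Wang, *Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings*, Math. Program. 139 (2013), 55–70.

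[4] G. Beer, *Topologies on Closed and Closed Convex Sets*, Kluwer, Dordrecht, 1993.

[5] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, preprint, 2026, arXiv:2609.13906.

[6] S. Fitzpatrick, *Representing monotone operators by convex functions*, Workshop and Miniconference on Functional Analysis and Optimization, Austral. Nat. Univ., Canberra, 1988, 59–65.

[7] S. Fitzpatrick and R. R. Phelps, *Some properties of maximal monotone operators on nonreflexive Banach spaces*, Set-Valued Anal. 3 (1995), 51–69.

[8] T. Pennanen, J. Revalski and M. Théra, *Graph-distance convergence and uniform local boundedness of monotone mappings*, Proc. Amer. Math. Soc. 131 (2003), 3721–3729.

[9] T. Pennanen, R. T. Rockafellar and M. Théra, *Graphical convergence of sums of monotone mappings*, Proc. Amer. Math. Soc. 130 (2002), 2261–2269.

[10] J.-P. Penot and C. Zălinescu, *On the convergence of maximal monotone operators*, Proc. Amer. Math. Soc. 134 (2006), 1937–1946.

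[11] H. Rådström, *An embedding theorem for spaces of convex sets*, Proc. Amer. Math. Soc. 3 (1952), 165–169.

[12] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. 16 (1969), 397–407.

[13] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[14] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, preprint, 2026, arXiv:2609.10487.
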